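\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\T}{^{\top}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Inference after trimming by the estimated propensity score:\\ indicator weights and the sharp limit on the number of covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observational studies with limited overlap are routinely analysed after discarding units with extreme fitted propensity scores. Yang and Ding showed that a smoothed version of this procedure is asymptotically linear when the smoothing variance $\ep>0$ and the number of covariates $d$ are fixed. We remove both restrictions. First, for fixed $d$ and with no smoothness condition on the covariate distribution, asymptotic linearity and bootstrap validity hold at almost every cut-off, for all $\ep\in[0,1]$. The conjecture that it suffices to have no mass at the cut-offs is false. Second, for a logistic model with sample size $N$ and $d\le N^{1-\eta}$, we construct an estimator with the same influence function whenever $d=o(N\ep+N^{\beta/(\beta+1)})$. Here $\eta>0$ is arbitrary, and $\beta$ is the smoothness, near the cut-offs, of the density of the propensity score and of the average effect given the score. Third, no estimator achieves this under a weaker condition on $d$. In particular, the unsmoothed trimmed effect admits the classical expansion uniformly over the model if and only if $d=o(N^{\beta/(\beta+1)})$.

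\medskip
Some key words: Bias correction; Bootstrap; Limited overlap; Many covariates; Minimax lower bound.
\end{abstract}

\section{Introduction}

When some units are almost certain to be treated, or almost certain not to be, it is common to follow Crump et al.\ (2009) and study only the units with propensity scores in $[\alpha,1-\alpha]$. This population has to be estimated, and membership is a discontinuous function of the fitted score. Yang and Ding (2017, 2018) replaced the indicator of membership by a product of normal distribution functions with variance $\ep$. Their main theorem gives asymptotic linearity for fixed $\ep>0$ and a propensity score model of fixed dimension $d$. They also conjectured that the bootstrap is valid for the indicator if the score has no mass at the cut-offs, and the later version of their paper asserts this.

Subsequent work allows flexible score estimates for a smoothed estimand (Branson et al., 2023) or for the subpopulation selected by the data (Khan and Ugander, 2022). Without a model for the score, the trimmed effect involves integrals over contour sets of a regression function, which in general cannot be estimated at rate $N^{-1/2}$ (Chen and Gao, 2026). Some model is therefore needed, while unconfoundedness is more credible with many covariates. For the untrimmed effect under a logistic model, Su et al.\ (2023) showed that the usual weighting estimator breaks down near $d=N^{1/2}$, and they corrected it up to about $d=N^{2/3}$. We know of no corresponding result for trimming, where the weight is discontinuous.

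This article determines how far the theorem of Yang and Ding extends. In fixed dimension it extends to the indicator at almost every cut-off, but not at every cut-off. In growing dimension we find the necessary and sufficient condition on $(d,\ep)$ for its conclusion to be attainable. We assume no sparsity, outcome model or strict overlap. The admissible dimension exceeds $N^{2/3}$ once two functions of the scalar score have more than two derivatives near the cut-offs. The results also hold for the effect on the treated.

\section{Notation}

We observe $N$ independent copies of $O=(X,A,Y)$, with covariates $X\in\RR^d$, treatment $A\in\{0,1\}$ and outcome $Y=Y(A)$. Let $\tau(X)=E\{Y(1)-Y(0)\mid X\}$. We write $P$ for expectation over a new observation, $\PP_N$ for the sample average and $\PP_D$ for the average over a subsample $D$. Dots and superscripts $(k)$ denote derivatives in a scalar argument $u$, and $\|\cdot\|$ is the Euclidean or operator norm.

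\begin{assumption}\label{a1}
Each $Y(a)$ is independent of $A$ given $X$, and $\pr(A=1\mid X)=e(X\T\theta^*)$. The link $e$ maps $\RR$ onto $(0,1)$ and has a bounded, continuous and positive derivative.
\end{assumption}

Put $U=X\T\theta^*$. The score and the information are
\[
S=X\dot e(U)\frac{A-e(U)}{e(U)\{1-e(U)\}},\qquad \I=E(SS\T).
\]
For $\alpha\in(0,1/2)$, let $u_1=e^{-1}(\alpha)$, $u_2=e^{-1}(1-\alpha)$ and $\mathcal O=\{x:u_1\le x\T\theta^*\le u_2\}$. Let $\Phi_\ep$ be the $\mathcal N(0,\ep)$ distribution function, with $\Phi_0(z)=1(z\ge0)$, and let $\phi$ be the standard normal density. For $\ep\in[0,1]$ define
\[
\omega_\ep(u)=\Phi_\ep\{e(u)-\alpha\}\Phi_\ep\{1-\alpha-e(u)\},\qquad
\bar\omega_\ep=E\omega_\ep(U),\qquad
\tau_\ep=E\{\omega_\ep(U)\tau(X)\}/\bar\omega_\ep .
\]
Thus $\tau_0=E\{\tau(X)\mid X\in\mathcal O\}$ is the trimmed effect. Given working regressions $\tilde\mu_0,\tilde\mu_1$, let
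\[
\psi(O,u)=\tilde\mu_1(X)-\tilde\mu_0(X)+\frac{A\{Y-\tilde\mu_1(X)\}}{e(u)}-\frac{(1-A)\{Y-\tilde\mu_0(X)\}}{1-e(u)} .
\]
Then $E\{\psi(O,U)\mid X\}=\tau(X)$ for any $\tilde\mu_a$. With $\hat\theta$ the maximum likelihood estimator, the weighting estimator is
\[
\hat\tau_\ep=\PP_N\{\omega_\ep(X\T\hat\theta)\psi(O,X\T\hat\theta)\}\big/\PP_N\omega_\ep(X\T\hat\theta).
\]
The choice $\tilde\mu_a=0$ gives the estimator in Theorem 1 of Yang and Ding (2017), and other choices give augmented estimators.

For a function $g$ of $X$, let $p_g(u)$ and $G_g(u)$ be the densities of the absolutely continuous parts of the measures $E\{g(X);U\in du\}$ and $E\{g(X)X;U\in du\}$. Define
\[
b_{1,\ep}=\frac1{\bar\omega_\ep}\begin{cases}E[\dot\omega_\ep(U)\{\tau(X)-\tau_\ep\}X],&\ep>0,\\ G_{\tau-\tau_0}(u_1)-G_{\tau-\tau_0}(u_2),&\ep=0,\end{cases}
\qquad b_{2,\ep}=-\frac{E\{\omega_\ep(U)\dot\psi(O,U)X\}}{\bar\omega_\ep}.
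\]
The influence function in all our results is
\begin{equation}\label{eq:if}
\varphi_\ep=\omega_\ep(U)\{\psi(O,U)-\tau_\ep\}/\bar\omega_\ep+(b_{1,\ep}-b_{2,\ep})\T\I^{-1}S .
\end{equation}
The first term has covariance $b_{2,\ep}$ with $S$. If $\sigma_\ep^2$ is its variance, then
\[
V_\ep=\var(\varphi_\ep)=\sigma_\ep^2+b_{1,\ep}\T\I^{-1}b_{1,\ep}-b_{2,\ep}\T\I^{-1}b_{2,\ep}.
\]
For $\ep>0$ and $\tilde\mu_a=0$ this is the variance of Yang and Ding, except that we normalize $\tau_\ep$ and centre $\psi$ at $\tau_\ep$. Both changes are needed because $\hat\tau_\ep$ is a ratio.

\section{Main Results}

We begin with a fixed distribution. A superscript $\mathrm b$ marks a quantity computed from a nonparametric bootstrap sample, and $o_p$ then refers to the data and the resampling jointly.

\begin{assumption}[Regularity in fixed dimension]\label{a2}
$E\|X\|^3<\infty$, and $\I$ is finite and nonsingular. Near $\theta^*$, the function $\psi(O,X\T\theta)$ and its gradient in $\theta$ have a square-integrable envelope. Moreover, $\hat\theta-\theta^*=\I^{-1}\PP_NS+o_p(N^{-1/2})$ and $\hat\theta^{\mathrm b}-\theta^*=\I^{-1}\PP_N^{\mathrm b}S+o_p(N^{-1/2})$.
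\end{assumption}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, the following holds for Lebesgue almost every $\alpha$ with $\pr(X\in\mathcal O)>0$. For every sequence $\ep=\ep_N\in[0,1]$,
\[
\hat\tau_\ep-\tau_\ep=\PP_N\varphi_\ep+o_p(N^{-1/2}),\qquad
\hat\tau^{\mathrm b}_\ep-\hat\tau_\ep=(\PP_N^{\mathrm b}-\PP_N)\varphi_\ep+o_p(N^{-1/2}).
\]
If $\ep_N\to\ep_\infty$, then $N^{1/2}(\hat\tau_\ep-\tau_\ep)\to\mathcal N(0,V_{\ep_\infty})$ in distribution, and the conditional law of $N^{1/2}(\hat\tau^{\mathrm b}_\ep-\hat\tau_\ep)$ converges in probability to the same limit.
\end{theorem}

\begin{remark}
Standard theory for non-smooth two-step estimators assumes that the population moment is differentiable in $\theta$ (Randles, 1982; Chen et al., 2003). The new point is that differentiability holds automatically at almost every cut-off, even if the covariates are discrete, mixed or singular and $\tau(\cdot)$ is merely measurable. Section \ref{sec:ex} shows that exceptional cut-offs can occur even when $U$ has a smooth density.
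\end{remark}

Now let $d$, $\ep$ and the distribution depend on $N$. Fix $\alpha$, $L\ge1$, $\beta>0$ and any $\kappa$ with $0<\kappa\le\min(1,\beta/2)$.

\begin{assumption}[Moments]\label{a3}
The link is logistic, $\|\theta^*\|\le L$, $\I\succeq L^{-1}I_d$ and $\pr(X\in\mathcal O)\ge1/L$. For all unit vectors $v$ and $a=0,1$,
\begin{equation}\label{eq:mom}
E\exp\{(v\T X)^2/L^2\}\le2,\qquad E\{Y(a)^4+\tilde\mu_a(X)^4\}\le L .
\end{equation}
\end{assumption}

\begin{assumption}[Behaviour near the cut-offs]\label{a4}
Let $\mathcal U$ be the set of points within $1/L$ of $u_1$ or $u_2$. The law of $U$ is absolutely continuous on $\mathcal U$, and \eqref{eq:mom} also holds conditionally on $U=u$ for $u\in\mathcal U$. On $\mathcal U$, the H\"older norms $\|p_1\|_{C^\beta}$, $\|p_\tau\|_{C^\beta}$, $\|G_1\|_{C^\kappa}$ and $\|G_\tau\|_{C^\kappa}$ are at most $L$.
\end{assumption}

Here $p_1$ is the density of $U$ and $p_\tau(u)=p_1(u)E\{\tau(X)\mid U=u\}$. The $C^\beta$ norm controls the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older constant of the last one, with exponent $\beta+1-\lceil\beta\rceil$. Let $\mathcal P_d$ be the class of distributions satisfying Assumptions \ref{a1}, \ref{a3} and \ref{a4}.

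The new estimator depends on a fixed integer $J\ge2$ and a number $t>0$. Put $K=\lceil\log N\rceil$. Split the sample into equal folds $D_0,D_1,D_2$, ignoring at most two observations.

\emph{Step 1: a pilot.} Let $\bar\theta$ be the maximum likelihood estimator on $D_0$. Put $\bar U=X\T\bar\theta$ and $\delta=\theta^*-\bar\theta$.

\emph{Step 2: nearly unbiased estimators of $\delta$.} For a subsample $D\subseteq D_1$, set $\hat\delta_0(D)=0$. For $j\ge1$, remove from $D$ disjoint blocks $D^1,\ldots,D^J$ of size $\lfloor|D|/K\rfloor$. Call the remaining $n$ observations the main block, with average $\PP_n$. Put $\hat\I=\PP_n\{\dot e(\bar U)XX\T\}$ and
\begin{equation}\label{eq:rec}
\hat\delta_j(D)=\hat\I^{-1}\PP_n\Big[X\Big\{A-e(\bar U)-\sum_{k=2}^J\frac{e^{(k)}(\bar U)}{k!}\prod_{l=1}^kX\T\hat\delta_{j-1}(D^l)\Big\}\Big].
\end{equation}
Any estimator that is undefined is set to zero.

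\emph{Step 3: a working weight.} Let $w=\omega_\ep$ if $\ep\ge t$, and otherwise let
\[
w=\sum_{j=1}^J(-1)^{j+1}\binom Jj\omega_{\ep+jt}.
\]

\emph{Step 4: correction for the pilot error.} For each $k=1,\ldots,K$, take disjoint subsets $D_{k1},\ldots,D_{kk}$ of $D_1$ of size $\lfloor|D_1|/k\rfloor$. For a function $m(O,u)$ define
\begin{equation}\label{eq:gam}
\Gamma(m)=\sum_{k=0}^K\PP_{D_2}\Big\{\frac{m^{(k)}(O,\bar U)}{k!}\prod_{l=1}^kX\T\hat\delta_J(D_{kl})\Big\}.
\end{equation}
Let $\bar\Gamma$ be the average of $\Gamma$ over the three cyclic rotations of the folds. The estimator and its variance estimator are
\[
\tilde\tau_\ep=\frac{\bar\Gamma(w\psi)}{\bar\Gamma(w)},\qquad
\hat V=\frac{\PP_{D_2}\big[\hat m(O,\bar U)+\hat B\T\hat\I_2^{-1}X\{A-e(\bar U)\}\big]^2}{\bar\Gamma(w)^2},
\]
where $\hat m=w(\psi-\tilde\tau_\ep)$, $\hat B=\PP_{D_2}\{\hat m^{(1)}(O,\bar U)X\}$ and $\hat\I_2=\PP_{D_2}\{\dot e(\bar U)XX\T\}$.

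\begin{theorem}\label{t2}
Let $\ep=\ep_N\in[0,1]$. Suppose that $d\le N^{1-\eta}$ for some $\eta\in(0,1)$ and
\begin{equation}\label{eq:dim}
d=o\big(N\ep+N^{\beta/(\beta+1)}\big).
\end{equation}
Take $J\ge\max(2/\eta,\beta)$ and any $t$ such that
\begin{equation}\label{eq:t}
t=o(N^{-1/(\beta+1)}),\qquad d+\log N=o\{N\max(\ep,t)\}.
\end{equation}
Then, uniformly over $\mathcal P_d$,
\begin{equation}\label{eq:lin}
\tilde\tau_\ep-\tau_\ep=\PP_N\varphi_\ep+o_p(N^{-1/2})
\end{equation}
and $\hat V=V_\ep+o_p(1)$. Moreover, $(N/\hat V)^{1/2}(\tilde\tau_\ep-\tau_\ep)\to\mathcal N(0,1)$ in distribution, uniformly over the members of $\mathcal P_d$ with $V_\ep\ge1/L$.
\end{theorem}

\begin{remark}\label{r:fit}
Under \eqref{eq:dim}, the choice $t=\vartheta N^{-1/(\beta+1)}$ with $\vartheta^2=(d+\log N)/(N\ep+N^{\beta/(\beta+1)})$ satisfies \eqref{eq:t}. For fixed $\ep>0$, the proof does not use Assumption \ref{a4} and covers every $d\le N^{1-\eta}$. The theorem also holds with regressions $\hat\mu_a$ fitted on the pilot fold, provided that $P(\hat\mu_a-\tilde\mu_a)^2=o_p(1)$ and that $\hat\mu_a$ obeys the moment bounds imposed on $\tilde\mu_a$ with probability tending to one.
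\end{remark}

\begin{remark}
Several ingredients are borrowed. Taylor expansions with products of independent estimators were studied by Koltchinskii and Li (2023). Chang and Kuchibhotla (2026) developed cross-fitted corrections that cover infinitely differentiable functionals. Step 3 is the classical bias reduction by combining bandwidths (Schucany and Sommers, 1977). The additional work here is the recursion \eqref{eq:rec}, and bounds on \eqref{eq:gam} that remain summable as the weight approaches an indicator. These bounds give \eqref{eq:dim} with no logarithmic loss.
\end{remark}

\begin{theorem}\label{t3}
Let $\ep_N\to0$, possibly with $\ep_N=0$. Let $\tilde\mu_a=0$, and let $L$ exceed a constant depending only on $(\alpha,\beta)$. Put $\Lambda_N=d/(N\ep+N^{\beta/(\beta+1)})$.

(i) If $\liminf\Lambda_N>0$, no estimator satisfies \eqref{eq:lin} uniformly over $\mathcal P_d$.

(ii) If $\Lambda_N\to\infty$, there is $M_N\to\infty$ such that
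\[
\liminf_{N\to\infty}\ \inf_{\check\tau}\ \sup_{\mathcal P_d}\ \pr\big(N^{1/2}|\check\tau-\tau_\ep|\ge M_N\big)\ge1/4,
\]
where the infimum is over all estimators.

Both statements hold even if the law of $X$ and the law of $Y$ given $(A,X)$ are known.
\end{theorem}

\begin{remark}
If $d\le N^{1-\eta}$ and \eqref{eq:dim} fails, then $\ep\to0$ along a subsequence on which $\Lambda_N$ is bounded away from zero. In this range, \eqref{eq:dim} is therefore necessary and sufficient for \eqref{eq:lin} to be attainable. For the trimmed effect $\tau_0$ no side condition on $d$ is needed: \eqref{eq:lin} is attainable if and only if $d=o(N^{\beta/(\beta+1)})$.
\end{remark}

\begin{remark}
The exponent $\beta/(\beta+1)$ also arises for a known functional with $\beta+1$ derivatives in a $d$-dimensional parameter (Koltchinskii and Li, 2023). That theory implies neither theorem. Its lower bound is for a least favourable functional, which need not be a trimmed effect. Its upper bound does not apply because the map $\theta\mapsto E\{\omega_0(X\T\theta)\tau(X)\}$ is unknown and need not have that smoothness. In the proof of Theorem \ref{t3}, the curvature of this map diverges however large $\beta$ is.
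\end{remark}

\section{Average treatment effect on the treated}

For the treated, Yang and Ding trim only large scores, using the weight
\[
\omega^{\mathrm{ATT}}_\ep(u)=e(u)\Phi_\ep\{1-\alpha-e(u)\}.
\]
Substitute this weight for $\omega_\ep$ in all definitions. Then $\tau_0=E\{\tau(X)\mid A=1,U\le u_2\}$, and the appropriate value of $b_{1,0}$ is
\[
b_{1,0}=\bar\omega_0^{-1}\Big(E[\dot e(U)1(U\le u_2)\{\tau(X)-\tau_0\}X]-(1-\alpha)G_{\tau-\tau_0}(u_2)\Big).
\]

\begin{corollary}\label{c1}
With these substitutions, Theorems \ref{t1}--\ref{t3} hold under the same assumptions.
\end{corollary}

\section{Two examples}\label{sec:ex}

In both examples $d=1$, $X\sim\mathcal N(0,1)$, the link is logistic, $\theta^*=1$, $Y(0)=0$ and $\tilde\mu_a=0$. Assumptions \ref{a1} and \ref{a2} hold, and the score has a smooth density.

First let $Y(1)=X^2$. Since $G_1$ and $G_\tau$ are continuous, as $\ep\to0$,
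\[
b_{1,\ep}\to b_{1,0}=-2u_2\phi(u_2)(u_2^2-\tau_0)/\bar\omega_0\ne0 .
\]
The variance due to estimating $\mathcal O$ thus persists for small $\ep$, contrary to Remark 1 of Yang and Ding (2017). The reason is that $\dot\omega_\ep$ tends to a difference of point masses, not to zero.

Next let $Y(1)=1(|X|>u_2)$ and $\ep=0$. Then $\tau_0=0$, $\omega_0(U)\psi(O,U)=0$ and $b_{2,0}=0$. The function $T$ in expansion \eqref{eq:basic} below is
\[
T(\delta)=\pr\{u_2<|X|\le u_2/(1+\delta)\}=2u_2\phi(u_2)(-\delta)_++o(|\delta|).
\]
Put $c=2u_2\phi(u_2)/\bar\omega_0$, $Z_N=N^{1/2}(1-\hat\theta)$ and $Z_N^{\mathrm b}=N^{1/2}(\hat\theta-\hat\theta^{\mathrm b})$. That expansion gives
\[
N^{1/2}\hat\tau_0=c(Z_N)_++o_p(1),\qquad
N^{1/2}(\hat\tau_0^{\mathrm b}-\hat\tau_0)=c\{(Z_N+Z_N^{\mathrm b})_+-(Z_N)_+\}+o_p(1).
\]
The first limit is non-normal and supported on $[0,\infty)$. The event $Z_N>1$ has positive limiting probability, and on it the bootstrap law keeps positive mass below $-c/2$. Hence the bootstrap is inconsistent and the conjecture is false. The mechanism is the known failure of the bootstrap at a kink (D\"umbgen, 1993; Fang and Santos, 2019).

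\section{Discussion}

The number of covariates that a trimmed analysis can accommodate depends on the regularity of the data near the cut-offs. Smoothing the estimand raises this number only when $\ep$ is of larger order than $N^{-1/(\beta+1)}$. We have not determined the minimax rate beyond the threshold, or treated $d=N^{1-o(1)}$ for fixed $\ep$. Theorem \ref{t2} needs a correct logistic model and sub-Gaussian covariates. Its estimator splits the sample many times, and we have not studied its finite-sample behaviour.

\section*{References}
{\small\parindent=0pt\parskip=3pt
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Branson, Z., Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2023). Causal effect estimation after propensity score trimming with continuous treatments. arXiv:2309.00706.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

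Chen, X. and Gao, W. Y. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Chen, X., Linton, O. and Van Keilegom, I. (2003). Estimation of semiparametric models when the criterion function is not smooth. \emph{Econometrica} 71, 1591--1608.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika} 96, 187--199.

D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap. \emph{Probab. Theory Relat. Fields} 95, 125--140.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} 86, 377--412.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Khan, S. and Ugander, J. (2022). Doubly-robust and heteroscedasticity-aware sample trimming for causal inference. arXiv:2210.10171.

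Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. \emph{J. Am. Statist. Assoc.} 72, 420--423.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, 210--268. Cambridge University Press.

Yang, S. and Ding, P. (2017). Causal inference with observational studies trimmed by the estimated propensity scores. arXiv:1704.00666.

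Yang, S. and Ding, P. (2018). Asymptotic inference of causal effects with observational studies trimmed by the estimated propensity scores. \emph{Biometrika} 105, 487--493.
\par}

\section*{Supplementary Material}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

The following sections prove the three theorems and the corollary. The positive constants $c,C$ may change from line to line, and $\xi$ is a standard normal variable. For $\ep>0$,
\begin{equation}\label{eq:diff}
\omega_\ep(u)=\Phi_\ep\{1-\alpha-e(u)\}-\Phi_\ep\{\alpha-e(u)\}+\Phi_\ep\{\alpha-e(u)\}\Phi_\ep\{e(u)-1+\alpha\}.
\end{equation}
The two arguments in the last term sum to $2\alpha-1<0$. That term and its derivative are therefore $O\{\exp(-c/\ep)\}$, uniformly in $u$.

\section{Proof of Theorem \ref{t1}}

\begin{lemma}\label{l1}
Suppose $E\{|g(X)|(1+\|X\|^{3/2})\}<\infty$. For $a\in\RR$ let $\Psi_\ep(u)=\Phi_\ep\{e(a)-e(u)\}$, where $\Psi_0(a)$ may be either $0$ or $1$. For almost every $a$, as $(\delta,\ep)\to0$,
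\[
E\big[g(X)\{\Psi_\ep(U)-\Psi_\ep(U+X\T\delta)\}\big]=G_g(a)\T\delta+o(\|\delta\|).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be a finite measure on $\RR$, and let $\nu'$ be the density of its absolutely continuous part. Put $M\nu(a)=\sup_{r>0}\nu[a-r,a+r]/r$. We use two classical facts (Rudin, 1987, Chapter 7). First, $\mathrm{Leb}(M\nu>x)\le C\nu(\RR)/x$. Second, almost every $a$ is a Lebesgue point, meaning that $|\nu-\nu'(a)\mathrm{Leb}|[a-r,a+r]=o(r)$.

For $y\neq0$ let $k(u)=\{\Psi_\ep(u)-\Psi_\ep(u+y)\}/y$ and $r=\ep^{1/2}+|y|$. With $C$ depending on $a$,
\[
0\le k(u)\le C\Big\{1+\frac r{r^2+(u-a)^2}\Big\}.
\]
This is immediate for $\ep=0$. For $\ep>0$, the function $-\dot\Psi_\ep$ obeys the bound with $r=\ep^{1/2}$, because $|e(u)-e(a)|\ge c\min(|u-a|,1)$. Now $k$ is the convolution of $-\dot\Psi_\ep$ with a uniform density, which is at most a constant times the Cauchy density of scale $|y|$. The bound follows since Cauchy scales add under convolution.

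As $r\to0$, the kernel $k$ tends to zero uniformly outside any neighbourhood of $a$, and its integral over a bounded neighbourhood tends to one. Summing the displayed bound over dyadic intervals around $a$ therefore gives
\begin{equation}\label{eq:ker}
\int k\,d\nu\le C\{\nu(\RR)+M\nu(a)\},\qquad \int k\,d\nu\to\nu'(a)\ \text{ at a Lebesgue point as }r\to0 .
\end{equation}

We may assume $g\ge0$. For $B\subseteq\RR^d$ let $\nu_B(du)=E\{g(X)1(X\in B);U\in du\}$. Let $Q_j=[-2^j,2^j)^d$ and $\nu_j=\nu_{Q_{j+1}\setminus Q_j}$. Since $\sum_j2^{5j/4}\nu_j(\RR)<\infty$, the maximal inequality and the Borel--Cantelli lemma show that, for almost every $a$, eventually $M\nu_j(a)\le2^{-5j/4}$. For such $a$,
\[
\zeta_j=\sum_{i\ge j}2^i\{\nu_i(\RR)+M\nu_i(a)\}\to0 .
\]
Partition $Q_j$ into dyadic cubes $B$ of side $2^{-j}$ with centres $x_B$, and set $G^j=\sum_Bx_B\nu_B'$. The moment condition gives $\int\|G^j-G_g\|\le C2^{-j/2}$, so $G^j\to G_g$ almost everywhere. Fix $a$ at which both limits hold and which is a Lebesgue point of $\nu_{\RR^d}$ and of all the countably many $\nu_B$.

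On a cube $B$, the value $X\T\delta$ lies between $x_B\T\delta\pm C2^{-j}\|\delta\|$. By monotonicity of $\Psi_\ep$ and \eqref{eq:ker}, this cube contributes $\nu_B'(a)x_B\T\delta$ to the expectation, with error at most $C2^{-j}\nu_B'(a)\|\delta\|+o(\|\delta\|)$. Applying the inequality in \eqref{eq:ker} to each shell shows that the complement of $Q_j$ contributes at most $C\zeta_j\|\delta\|$. The error in the lemma, divided by $\|\delta\|$, thus has upper limit at most
\[
\|G^j(a)-G_g(a)\|+C2^{-j}\nu'_{\RR^d}(a)+C\zeta_j .
\]
Let $j\to\infty$.
\end{proof}

To prove the theorem, assume at first only that $U$ has no atom at $u_1$ or $u_2$. Since $\bar\omega_\ep\ge\pr(X\in\mathcal O)/4$, the values $\tau_\ep$ are bounded. Let $m_\theta=\omega_\ep(X\T\theta)\{\psi(O,X\T\theta)-\tau_\ep\}$.

Consider the functions $1(c_1\le X\T\theta\le c_2)\{\psi(O,X\T\theta)-c_3\}$, with $\theta$ near $\theta^*$ and $c_3$ bounded. They are products of a Vapnik--Chervonenkis class and a Lipschitz parametric class with square-integrable envelope. They satisfy the uniform entropy condition and so form a Donsker class. Each $\omega_\ep$ is a mixture of indicators of intervals, so every $m_\theta$ lies in the closed convex hull of this class. The hull is again Donsker, and both its empirical process and its bootstrap empirical process are asymptotically equicontinuous (van der Vaart and Wellner, 1996, Theorems 2.5.2, 2.10.2, 2.10.3 and 3.6.1). The same holds for the weights $\omega_\ep(X\T\theta)$.

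Away from the cut-offs, $\omega_\ep(u)$ is jointly continuous in $(\ep,u)$. Dominated convergence therefore gives, uniformly in $\ep$ as $\delta=\theta-\theta^*\to0$,
\[
P(m_\theta-m_{\theta^*})^2\to0,\qquad Pm_\theta=T(\delta)-\bar\omega_\ep b_{2,\ep}\T\delta+o(\|\delta\|),
\]
where $T(\delta)=E[\{\omega_\ep(U+X\T\delta)-\omega_\ep(U)\}\{\tau(X)-\tau_\ep\}]$. Consequently
\begin{equation}\label{eq:basic}
\{\bar\omega_\ep+o_p(1)\}(\hat\tau_\ep-\tau_\ep)=\PP_Nm_{\theta^*}+T(\hat\theta-\theta^*)-\bar\omega_\ep b_{2,\ep}\T(\hat\theta-\theta^*)+o_p(N^{-1/2}),
\end{equation}
and likewise with $\hat\tau_\ep^{\mathrm b},\PP_N^{\mathrm b},\hat\theta^{\mathrm b}$.

By the Cauchy--Schwarz inequality, Lemma \ref{l1} applies to $g=1$ and $g=\tau$. Discard the $\alpha$ for which $u_1$ or $u_2$ is an atom of $U$ or is exceptional for either $g$. These form a null set because $e$ is Lipschitz. Passing to subsequences, assume $\ep_N\to\ep_\infty$. We claim that, along any sequence $\delta\to0$,
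\[
T(\delta)=\bar\omega_{\ep_\infty}b_{1,\ep_\infty}\T\delta+o(\|\delta\|),\qquad b_{1,\ep}\to b_{1,\ep_\infty}.
\]
For $\ep_\infty>0$ this is dominated convergence. For $\ep_\infty=0$, the first statement follows from \eqref{eq:diff} and Lemma \ref{l1}, and the second by letting $\delta\to0$ before $\ep\to0$ in that lemma. Substitution in \eqref{eq:basic} and its bootstrap version gives both expansions. Since $\varphi_\ep\to\varphi_{\ep_\infty}$ in $L^2(P)$, the central limit theorems for a mean and a bootstrap mean complete the proof.

\section{Proof of Theorem \ref{t2}}

To obtain uniformity we argue along an arbitrary sequence of distributions in $\mathcal P_d$. Put
\[
h=\{(d+K)/N\}^{1/2},\qquad s=\max(\ep,t)^{1/2},\qquad \lambda=\min(s,1/K),\qquad \rho=h/\lambda .
\]
Then $h^2\le CN^{-\eta}$, and $\rho\to0$ by \eqref{eq:t}. No constant depends on $N$, $d$ or the Taylor order $k$.

\subsection{The propensity score estimators}

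The Paley--Zygmund inequality and \eqref{eq:mom} give $\pr(|U|\le C,\ c\le|v\T X|\le C)\ge2c$ for all unit $v$. These events form a class of Vapnik--Chervonenkis dimension $O(d)=o(N)$. With probability tending to one, all their frequencies in $D_0$ are therefore at least $c$. The average negative log-likelihood then has second derivative bounded away from zero on every segment $\{\theta^*+rv:0\le r\le1\}$. Its gradient at $\theta^*$ is $O_p(h)$, so convexity gives $\|\delta\|=O_p(h)$. It thus suffices to work conditionally on $D_0$, assuming $\|\delta\|\le Ch$ for an arbitrary fixed $C$.

\begin{lemma}\label{l2}
Let $Q$ be a finite measure on the sample space. Let $Z_1,\ldots,Z_k$ be independent vectors with $\cov(Z_l)\preceq\varsigma I_d$ and $E(x\T Z_l)^2\le q(x)$ for $Q$-almost every $x$. For any function $a(O)$,
\[
\var\Big(\int a\prod_{l=1}^kX\T Z_l\,dQ\Big)\le k\varsigma\,\Big\|\int XX\T dQ\Big\|\int a^2q(X)^{k-1}dQ .
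\]
\end{lemma}

\begin{proof}
By the Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1), the variance is at most the sum over $l$ of the expected variance given all vectors but $Z_l$. The $l$th term is at most $\varsigma E\|\int aX\pi_l\,dQ\|^2$, where $\pi_l=\prod_{j\ne l}X\T Z_j$. By the Cauchy--Schwarz inequality, the squared norm is at most $\|\int XX\T dQ\|\int a^2\pi_l^2\,dQ$. Finally, $E\pi_l^2\le q^{k-1}$.
\end{proof}

\begin{lemma}\label{l3}
With probability tending to one, the covariates in $D_1$ are such that, conditionally on them and for all $1\le l\le k\le K$,
\[
\|E\hat\delta_J(D_{kl})-\delta\|\le1/N,\qquad \cov\{\hat\delta_J(D_{kl})\}\preceq(Ck/N)I_d .
\]
Moreover, $v\T\{\hat\delta_J(D_1)-\delta-\I^{-1}\PP_{D_1}S\}=o_p(N^{-1/2})$ for every nonrandom sequence $v$ of bounded norm.
\end{lemma}

\begin{proof}
The recursions involve $O(K^2)$ main blocks, each of size $n\ge N/K^{J+1}$ for large $N$. For independent copies of a sub-Gaussian vector, the empirical second moment matrix is within $\max(y,y^2)$ of its mean with probability at least $1-2\exp(-cx^2)$, where $y=(Cd^{1/2}+x)/n^{1/2}$ (Vershynin, 2012, Remark 5.40). Apply this with $x=K$ to $X$ and $\dot e(\bar U)^{1/2}X$, and note that $\|E\hat\I-\I\|\le Ch$. With probability tending to one, all main blocks satisfy
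\begin{equation}\label{eq:des1}
\|\PP_nXX\T\|\le C,\qquad\|\hat\I-\I\|=o(1).
\end{equation}

For one use of \eqref{eq:rec}, let $Z_l=\hat\delta_{j-1}(D^l)$ and let $z_l$ be its mean given the covariates. Given $D_0$, this mean depends only on the covariates in $D^l$, so it is independent of those in the main block. Sub-Gaussian tails, a $1/2$-net of the sphere and a union bound show that, with probability tending to one,
\begin{equation}\label{eq:des2}
|X_i\T\delta|\le CK^{1/2}h,\qquad|X_i\T(z_l-\delta)|\le CK^{1/2}\|z_l-\delta\|,\qquad\|X_i\|^2\le C(d+K)
\end{equation}
for every use of \eqref{eq:rec}, every $l$ and every $i$ in the main block. Fix covariates satisfying \eqref{eq:des1} and \eqref{eq:des2}.

We prove by induction that $\hat\delta_j(D)$ has bias at most $Ch(Kh)^j$ in norm and covariance at most $(C/|D|)I_d$. This holds for $j=0$. For $1\le j\le J$,
\[
\hat\delta_j(D)-\delta=\hat\I^{-1}\PP_nS+\hat\I^{-1}\PP_n(Xr),
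\]
where
\[
r=e(U)-e(\bar U)-\dot e(\bar U)X\T\delta-\sum_{k=2}^J\frac{e^{(k)}(\bar U)}{k!}\prod_{l=1}^kX\T Z_l .
\]
By independence, the conditional mean $\bar r$ of $r$ is obtained by replacing each $Z_l$ with $z_l$. The logistic link has bounded derivatives. Taylor's theorem, \eqref{eq:des2} and the induction hypothesis therefore give
\[
\max_i|\bar r_i|\le C(K^{1/2}h)^{J+1}+CKh\max_l\|z_l-\delta\|\le Ch(Kh)^j .
\]
By \eqref{eq:des1}, the bias $\hat\I^{-1}\PP_n(X\bar r)$ obeys the same bound.

For the covariance, apply Lemma \ref{l2} to each product in $r$, with $Q=\PP_n$, $a=v\T\hat\I^{-1}Xe^{(k)}(\bar U)/k!$, $\varsigma=CK/n$ and $q=CK^{J+2}h^2$. Since $k\ge2$, uniformly over unit $v$,
\[
\var\{v\T\hat\I^{-1}\PP_n(Xr)\}\le CK^{J+3}h^2/n=o(1/n).
\]
Also $\cov(\hat\I^{-1}\PP_nS)\preceq(C/n)I_d$, which completes the induction. As $J\ge2/\eta$, we have $h(Kh)^J=o(1/N)$, and the first assertion follows.

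For $D=D_1$ we have shown that $v\T\{\hat\delta_J(D_1)-\delta\}=v\T\hat\I^{-1}\PP_nS+o_p(N^{-1/2})$. The conditional variance of $v\T(\hat\I^{-1}-\I^{-1})\PP_nS$ is $o(1/N)$ by \eqref{eq:des1}. The unconditional variance of $v\T\I^{-1}(\PP_n-\PP_{D_1})S$ is $o(1/N)$ because $n/|D_1|\to1$. Both have mean zero, which proves the last assertion.
\end{proof}

\subsection{Derivatives of the weight}

Define
\[
\Delta(u)=\min\{|e(u)-\alpha|,|e(u)-1+\alpha|\},\qquad H(u)=1+\frac s{s^2+\Delta(u)^2}.
\]

\begin{lemma}\label{l4}
For $1\le k\le K+1$ and $\iota\in\{-1,0,1\}$,
\[
\frac1{k!}\Big|\frac{d^k}{du^k}\{w(u)\exp(\iota u)\}\Big|\le\gamma_kH(u)\exp|u|,\qquad
\gamma_k=\lambda\Big(\frac C{\lambda k^{1/2}}\Big)^k .
\]
\end{lemma}

\begin{proof}
It suffices to treat $\omega_{\ep'}$ with $s^2\le\ep'\le(J+1)s^2$. Consider complex $z$ with $|z-u|\le\lambda k^{1/2}\le1$. The logistic link is analytic on this disc, and $|e(z)-e(u)|\le|z-u|$. Each factor of $\omega_{\ep'}(z)$ thus has the form $\Phi_1(x+\zeta)$, where $x$ is its real argument at $z=u$, $|x|\ge c\Delta(u)/s$ and $|\zeta|\le\lambda k^{1/2}/s\le k^{1/2}$. Integrating the normal density along a segment gives
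\[
|\Phi_1(x+\zeta)-\Phi_1(x)|\le|\zeta|\exp(-x^2/4+3|\zeta|^2/2).
\]
Each factor therefore has modulus at most $C^k$ and differs from its value at $u$ by at most $C^k\lambda H(u)$. The same holds for $\exp\{\iota(z-u)\}$, since $H\ge1$. Hence $\omega_{\ep'}(z)\exp(\iota z)$ differs from its value at $u$ by at most $C^k\lambda H(u)\exp|u|$. Apply Cauchy's estimate with radius $\lambda k^{1/2}$.
\end{proof}

Let $dQ=H(U)\,dP$. The function $H$ is bounded outside $\mathcal U$ and has bounded integral over $\mathcal U$. Hence, for $f\ge0$,
\[
\int f\,dQ\le C\Big\{Ef+\sup_{u\in\mathcal U}E(f\mid U=u)\Big\}.
\]
For fixed $\ep>0$ the function $H$ is bounded everywhere, and the supremum can be dropped. The bounds \eqref{eq:mom} thus hold under $Q$ up to constants. A $1/2$-net gives $\int\exp\{\|X\|^2/(4L^2)\}dQ\le C5^d$. For $p\ge1$ we obtain
\begin{equation}\label{eq:Q}
\|v\T X\|_{L^p(Q)}\le Cp^{1/2}\|v\|,\qquad\big\|\,\|X\|^2\big\|_{L^p(Q)}\le C(d+p).
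\end{equation}

Let $m$ be either $w$ or $w(\psi-\tau_\ep)$. For the logistic link,
\[
m(O,u)=w(u)\{R_0+R_1\exp(-u)+R_2\exp(u)\},
\]
where the $R_j$ do not depend on $u$ and $R=\sum_j|R_j|$ is bounded in $L^4(Q)$. Since $\Delta$ is $1$-Lipschitz, $H(u+y)\le2H(u)(1+y^2/s^2)$. For every $u$ between $\bar U$ and $U$, Lemma \ref{l4} now gives
\begin{equation}\label{eq:env}
|m^{(k)}(O,u)|/k!\le\gamma_kH(U)W,\qquad W=2R\{1+(X\T\delta/s)^2\}\exp(|U|+|X\T\delta|).
\end{equation}
H\"older's inequality and $\|\delta\|=o(s)$ show that $\|W\|_{L^3(Q)}\le C$.

\subsection{Expansion of the corrected average}

We show that, with $B=E\{\dot m(O,U)X\}$,
\begin{equation}\label{eq:exp}
\Gamma(m)=\PP_{D_2}m(O,U)+B\T\I^{-1}\PP_{D_1}S+o_p(N^{-1/2}).
\end{equation}
Condition also on covariates in $D_1$ as in Lemma \ref{l3}. Let $\Gamma_k$ be the $k$th term of \eqref{eq:gam}, and let $\Gamma_k^\circ$ be the same term with $P$ in place of $\PP_{D_2}$. By Lemma \ref{l3},
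\[
E\{x\T\hat\delta_J(D_{kl})\}^2\le q_k(x)=2(x\T\delta)^2+Ck\|x\|^2/N .
\]
By \eqref{eq:Q}, $\|q_k\|_{L^{3k}(Q)}\le Ckh^2$ for $1\le k\le K$. Therefore
\begin{equation}\label{eq:q}
\int W^2q_k^j\,dQ\le C(Ckh^2)^j\qquad(0\le j\le k).
\end{equation}
In each bound below, these powers of $k$ cancel against those in $\gamma_k$.

\emph{Bias.} By independence, $E\Gamma_k^\circ$ is obtained by replacing each $\hat\delta_J(D_{kl})$ with its mean. Replace these means by $\delta$, one at a time. By Lemma \ref{l3}, \eqref{eq:Q}, \eqref{eq:env} and H\"older's inequality, the change is at most
\[
k\gamma_k(Ck^{1/2})^kh^{k-1}/N\le C^k\rho^{k-1}/N .
\]
What remains, summed over $k$, is the expected Taylor polynomial of $m(O,U)$ around $\bar U$. Its error is at most $\gamma_{K+1}\int W|X\T\delta|^{K+1}dQ\le(C\rho)^{K+1}$, which is at most $1/N$ for large $N$. Thus
\[
\sum_{k=0}^KE\Gamma^\circ_k=Pm(O,U)+O(1/N).
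\]

\emph{Sampling error from $D_2$.} We have $\sup H\le2/s$, and so $\lambda^2\sup H\le2$. For $k\ge1$, \eqref{eq:env} and \eqref{eq:q} give
\[
E(\Gamma_k-\Gamma_k^\circ)^2\le\frac CN\gamma_k^2\sup H\int W^2q_k^k\,dQ\le\frac{(C\rho)^{2k}}N .
\]
By the triangle inequality in $L^2$, these terms sum to $o_p(N^{-1/2})$. For $k=0$,
\begin{equation}\label{eq:zero}
P\{m(O,\bar U)-m(O,U)\}^2\le\gamma_1^2\sup H\int W^2(X\T\delta)^2dQ\le Ch^2/s\to0 .
\end{equation}
Hence $\Gamma_0-\Gamma_0^\circ=(\PP_{D_2}-P)m(O,U)+o_p(N^{-1/2})$.

\emph{Sampling error from $D_1$.} Apply Lemma \ref{l2} with $a=m^{(k)}(O,\bar U)/\{k!H(U)\}$ and $\varsigma=Ck/N$. It gives
\[
\var(\Gamma_k^\circ)\le\frac{Ck^2}N\gamma_k^2(Ckh^2)^{k-1}\le\frac{C^k\rho^{2k-2}}N .
\]
Thus $\sum_{k\ge2}(\Gamma_k^\circ-E\Gamma_k^\circ)=o_p(N^{-1/2})$. The remaining term is
\[
\Gamma_1^\circ-E\Gamma_1^\circ=\bar B\T\{\hat\delta_J(D_1)-E\hat\delta_J(D_1)\},\qquad\bar B=P\{\dot m(O,\bar U)X\}.
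\]
By \eqref{eq:env}, $\|B\|\le C\gamma_1\le C$ and $\|\bar B-B\|\le C\gamma_2h\le C\rho$. By Lemma \ref{l3}, this term equals $B\T\I^{-1}\PP_{D_1}S+o_p(N^{-1/2})$. This proves \eqref{eq:exp}.

Averaging over the three rotations gives
\begin{equation}\label{eq:avg}
\bar\Gamma(m)=\PP_N\{m(O,U)+B\T\I^{-1}S\}+o_p(N^{-1/2}).
\end{equation}

\subsection{Removal of the working weight}

Take $m=w(\psi-\tau_\ep)$, so that $\tilde\tau_\ep-\tau_\ep=\bar\Gamma(m)/\bar\Gamma(w)$. By \eqref{eq:avg}, $\bar\Gamma(w)=Ew(U)+o_p(1)$, and we know $\bar\omega_\ep\ge1/(4L)$. If $\ep\ge t$, then $w=\omega_\ep$ and \eqref{eq:lin} follows at once. Suppose $\ep<t$, and let $0\le\ep'\le(J+1)t$ and $g\in\{1,\tau\}$.

The function $F_g(x)=E[g(X)1\{e(U)\le x\}]$ is bounded, and it has bounded $C^{\beta+1}$ norm on fixed neighbourhoods of $\alpha$ and $1-\alpha$. By \eqref{eq:diff},
\[
E\{\omega_{\ep'}(U)g(X)\}=EF_g(1-\alpha+\sqrt{\ep'}\,\xi)-EF_g(\alpha+\sqrt{\ep'}\,\xi)+O\{\exp(-c/t)\}.
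\]
By Taylor's theorem, this is a polynomial in $\ep'$ of degree at most $\lceil\beta\rceil/2<J$, plus $O(t^{(\beta+1)/2})$. The function $\omega_\ep-w$ is a $J$th difference in $\ep'$, which annihilates the polynomial. By \eqref{eq:t}, both $Pm(O,U)$ and $Ew(U)-\bar\omega_\ep$ are therefore $o(N^{-1/2})$.

Next, $E|\omega_{\ep'}(U)-\omega_0(U)|\le Ct^{1/2}$, while $\psi(O,U)$ and $\dot\psi(O,U)$ are bounded in $L^3(P)$. Hence $(w-\omega_\ep)(\psi-\tau_\ep)\to0$ in $L^2(P)$ and $\|E\{(w-\omega_\ep)\dot\psi X\}\|\to0$.

Finally, for $\ep'>0$, \eqref{eq:diff} writes $\dot\omega_{\ep'}$ as a difference of two nonnegative kernels, up to a uniformly vanishing term. The kernels have mass tending to one, concentrate at $u_1$ and $u_2$, and vanish uniformly outside $\mathcal U$. The $C^\kappa$ bound on $G_g$ yields
\[
\big\|E\{\dot\omega_{\ep'}(U)g(X)X\}-G_g(u_1)+G_g(u_2)\big\|\to0 .
\]
The coefficients defining $w$ sum to one, so $\|B-\bar\omega_\ep(b_{1,\ep}-b_{2,\ep})\|\to0$. The summand in \eqref{eq:avg} therefore differs from $\bar\omega_\ep\varphi_\ep$ by a function with mean $o(N^{-1/2})$ and variance $o(1)$. This proves \eqref{eq:lin}.

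\subsection{Variance estimation and normality}

For either choice of $m$, \eqref{eq:env} gives
\[
E\|\PP_{D_2}\{\dot m(O,\bar U)X\}-\bar B\|^2\le\frac CN\sup H\int W^2\|X\|^2dQ\le Ch^2/s\to0 .
\]
Since $\tilde\tau_\ep-\tau_\ep=o_p(1)$, it follows that $\|\hat B-\bar\omega_\ep(b_{1,\ep}-b_{2,\ep})\|=o_p(1)$. The bounds \eqref{eq:des1} also hold on $D_2$, and $P[(v\T X)^2\{e(\bar U)-e(U)\}^2]\le Ch^2$ for unit $v$. Together with \eqref{eq:zero}, these facts show that the estimated influence function in $\hat V$ differs from $\varphi_\ep$ by $o_p(1)$ in $L^2(\PP_{D_2})$. Because $E|\varphi_\ep|^3\le C$, the law of large numbers gives $\hat V=V_\ep+o_p(1)$, and Lyapunov's theorem gives the normal limit.

For the fitted regressions in Remark \ref{r:fit}, expansion \eqref{eq:exp} still holds because its proof is conditional on $D_0$. The mean $Pm(O,U)$ does not depend on the working regressions. By interpolation, $\hat\mu_a-\tilde\mu_a\to0$ in $L^3(P)$. Replacing $\hat\mu_a$ by $\tilde\mu_a$ thus changes $m(O,U)$ by $o_p(1)$ in $L^2(P)$ and $B$ by $o_p(1)$ in norm, so the conclusions are unchanged.

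\section{Proof of Theorem \ref{t3}}

We use the random-sign method for testing lower bounds (Ingster and Suslina, 2003). Put $d_*=N\ep+N^{\beta/(\beta+1)}$, which is $o(N)$, and $d_0=\min\{d-1,\lceil(Nd_*)^{1/2}\rceil\}$. Then $d_0=o(N)$. The ratio $d_0/d_*$ is bounded away from zero in case (i) and diverges in case (ii). For a large constant $C_1$, set
\[
r^2=d_0^{1/2}/N,\qquad\lambda=\max\{C_1\ep^{1/2},r^{2/(\beta+2)}\}.
\]
Then $\lambda\to0$, $r^2\le\lambda^{\beta+2}$, and
\begin{equation}\label{eq:sep}
\frac{N^{1/2}r^2}\lambda=\min\Big\{\frac1{C_1}\Big(\frac{d_0}{N\ep}\Big)^{1/2},\Big(\frac{d_0}{N^{\beta/(\beta+1)}}\Big)^{(\beta+1)/(2\beta+4)}\Big\},
\end{equation}
where the first entry is infinite if $\ep=0$. This quantity is bounded away from zero in case (i) and diverges in case (ii).

\emph{Construction.} Let $X_1\sim\mathcal N(0,1)$, $Z\sim\mathcal N(0,I_{d-1})$ and $\zeta\sim\mathrm{Bernoulli}(1/2)$ be independent, and let $X=(X_1,\zeta Z)$. Then $\zeta$ is almost surely a function of $X$. Take a smooth $\chi$ supported on $[-1,1]$, with $|\chi|\le1$ and $\dot\chi(0)=1$. Set
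\[
Y(0)=0,\qquad Y(1)=\tau(X)=(2\zeta-1)\chi\{(X_1-u_2)/\lambda\}.
\]
Let $P_\delta$ be the resulting logistic model with $\theta^*=(1,\delta)$. Under the null, $\delta=0$. Under the alternatives, the first $d_0$ coordinates of $\delta$ equal $\pm rd_0^{-1/2}$ and the others are zero. Only the treatment mechanism varies with $\delta$.

\emph{Membership in $\mathcal P_d$.} Assumption \ref{a3} holds for large $L$. In particular, $\I\succeq cI_d$ because $X$ is standard normal given $\zeta=1$ and $\|\theta^*\|\le2$. Given $\zeta$ and $U=u$, the vector $X$ is normal, with mean of norm at most $|u|$ and covariance at most $I_d$. This gives the conditional version of \eqref{eq:mom}. The functions $p_1$ and $G_1$ have bounded derivatives of every order.

Put $F(u)=\chi\{(u-u_2)/\lambda\}\phi(u)$ and $F_1(u)=uF(u)$. Their $j$th derivatives are $O(\lambda^{-j})$. Under $P_0$, both $p_\tau$ and $G_\tau$ vanish. Under an alternative, $Z\T\delta\sim\mathcal N(0,r^2)$, and Gaussian integration by parts gives
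\[
p_\tau(u)=\tfrac12\{EF(u-r\xi)-F(u)\},\qquad
G_\tau(u)=\tfrac12\big(EF_1(u-r\xi)-F_1(u),\ -\delta\,E\dot F(u-r\xi)\big).
\]
A second-order Taylor expansion gives $|p_\tau^{(j)}|\le C_jr^2\lambda^{-2-j}\le C_j\lambda^{\beta-j}$. Similarly, $\|G_\tau\|\le Cr/\lambda\le C\lambda^{\beta/2}$ and $\|\dot G_\tau\|\le C\lambda^{\beta/2-1}$. Treating increments shorter and longer than $\lambda$ separately bounds $\|p_\tau\|_{C^\beta}$ and $\|G_\tau\|_{C^\kappa}$. Hence all $P_\delta$ belong to $\mathcal P_d$.

\emph{Separation.} Under $P_0$, $\tau_\ep=0$. Under an alternative, expand an antiderivative of $F$ to fourth order to get
\[
\int_{u_1}^{u_2}p_\tau=\frac{r^2}4\{\dot F(u_2)-\dot F(u_1)\}+O(r^4\lambda^{-3})=\frac{r^2}{4\lambda}\{\phi(u_2)+o(1)\}.
\]
We also have $\sup|p_\tau|\le Cr^2/\lambda^2$ and $\int|p_\tau|\le Cr^2/\lambda$. The integral of $|\omega_\ep-\omega_0|$ over $[u_1-1,u_2+1]$ and its supremum outside that interval are both at most $C\ep^{1/2}$. Therefore
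\[
\int|\omega_\ep-\omega_0||p_\tau|\le C\ep^{1/2}r^2/\lambda^2\le(C/C_1)\,r^2/\lambda ,
\]
where $C$ does not depend on $C_1$. Choosing $C_1$ large gives $\tau_\ep\ge cr^2/\lambda$ under every alternative.

\emph{Indistinguishability.} For two alternatives $\delta,\delta'$, the one-observation likelihood ratios have inner product $1+\varrho$ in $L^2(P_0)$, where
\[
\varrho=\frac12E\frac{\{e(X_1+Z\T\delta)-e(X_1)\}\{e(X_1+Z\T\delta')-e(X_1)\}}{\dot e(X_1)}=c_0\,\delta\T\delta'+O(r^4)
\]
and $c_0=E\dot e(X_1)/2\le1$. Here the cubic terms vanish by symmetry of $Z$, and the remainder is integrable because $E\{1/\dot e(X_1)\}<\infty$. Let $\bar P$ be the uniform mixture of $P_\delta^N$ over the alternatives. Averaging over independent $\delta,\delta'$,
\[
\int\Big(\frac{d\bar P}{dP_0^N}\Big)^2dP_0^N=E(1+\varrho)^N\le\exp(Cd_0/N)\cosh(c_0d_0^{-1/2})^{d_0}\le\exp\{1/2+o(1)\}<2 .
\]
The total variation distance is thus at most $1/2$. Every test of $P_0^N$ against $\bar P$ then has errors summing to at least $1/2$. It follows that every estimator satisfies, for large $N$,
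\begin{equation}\label{eq:low}
\max_\delta P_\delta^N\{|\check\tau-\tau_\ep|\ge cr^2/(2\lambda)\}\ge1/4 ,
\end{equation}
where the maximum includes $\delta=0$. With \eqref{eq:sep}, this proves (ii).

For (i), note that $E\tau(X)^4\le C\lambda\to0$ and that $1/e(U)$ has bounded moments. Uniformly in $\delta$, we therefore have $E\psi(O,U)^2\to0$, $\tau_\ep\to0$ and $\|b_{2,\ep}\|\to0$. Since $\omega_\ep$ has total variation at most two,
\[
\|b_{1,\ep}\|\le C\sup_u\{\|G_\tau(u)\|+|\tau_\ep|\|G_1(u)\|\}\to0 .
\]
Thus $V_\ep\to0$ uniformly in $\delta$. An estimator satisfying \eqref{eq:lin} would have error $o_p(N^{-1/2})$ uniformly in $\delta$. This contradicts \eqref{eq:sep} and \eqref{eq:low}.

\section{Proof of Corollary \ref{c1}}

Write $\omega_\ep^{\mathrm{ATT}}=e\Psi_\ep$, with $\Psi_\ep$ as in Lemma \ref{l1} and $a=u_2$. This weight is a mixture of indicators of intervals, has total variation at most two, and has mean at least $\alpha\,\pr(X\in\mathcal O)/2$.

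For Theorem \ref{t1}, the derivation of \eqref{eq:basic} is unchanged. In $T(\delta)$, split the increment of the weight as
\[
e(u)\{\Psi_\ep(u+y)-\Psi_\ep(u)\}+\{e(u+y)-e(u)\}\Psi_\ep(u+y).
\]
Lemma \ref{l1}, with $g=e(U)$ and $g=e(U)\tau(X)$, handles the first part. Dominated convergence handles the second. They give the two terms in $b_{1,0}$.

For Theorem \ref{t2}, the factor $e(z)$ is analytic, bounded and Lipschitz on the discs in Lemma \ref{l4}, so that lemma and \eqref{eq:avg} still hold. When removing the working weight, use $g=e(U)$ and $g=e(U)\tau(X)$. The corresponding $p_g$ and $G_g$ are the original ones multiplied by $e(u)$, and have the same H\"older regularity. The derivative of the weight has the additional term $\dot e\Psi_{\ep'}$, which converges to $\dot e\Psi_0$ in every $L^p(P)$ with $p<\infty$.

For Theorem \ref{t3}, use the same distributions. The integral form of Taylor's remainder gives $\int|u-u_2||p_\tau(u)|\,du\le Cr^2$. Hence
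\[
\int\omega_0^{\mathrm{ATT}}p_\tau=(1-\alpha)\int_{-\infty}^{u_2}p_\tau+O(r^2)=\frac{(1-\alpha)r^2}{4\lambda}\{\phi(u_2)+o(1)\}.
\]
The separation has the same order as before, and the rest of the proof is unchanged.

\end{document}
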